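# Stopping Times for Ranking and Selection Queries Directly from Bayes' Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martín-Urcelay, Lee, Bloch and Rozell bound the expected number of ranking or selection queries needed to reduce the posterior volume of a linear classifier below a threshold. We give a short proof of their theorem, with the same hypotheses and constants. The lower bound follows by telescoping Bayes' rule. A volume comparison then shows that their information assumption cannot hold at all times, so their upper bound is true vacuously. This is unavoidable, because the stated bound is negative for large thresholds. We therefore also treat the weaker, satisfiable assumption that queries are informative until the algorithm stops. Under it, we prove the same upper bound for all sufficiently small thresholds in every dimension, and also in an explicit parameter range. An example shows that some restriction is necessary.

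## I. Introduction

An annotator who ranks several items, or selects one of them, can convey more than the single bit carried by a label. Martín-Urcelay et al. [1, Theorem III.5] quantify this advantage through lower and upper bounds on the expected stopping time of a Bayesian learner.

Their proof, the only one we know, follows Canal et al. [2]. It builds a submartingale from the posterior entropy, bounds its increments with estimates for isotropic log-concave densities, and applies martingale convergence and optional stopping. It ends with a reverse entropy–covariance inequality whose constant goes back to [3]. This raises the question: *how much of this machinery do the bounds need?* We make three contributions.

- **A short proof of the stated theorem.** It consists of one telescoping identity and one volume comparison. Beyond basic properties of mutual information, the only result it quotes is that Gaussians maximize entropy for a given covariance.
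- **The status of the upper bound.** If the information assumption is imposed for all time, as written in [1], it cannot be satisfied. If it is imposed only until stopping, the unrestricted upper bound is false.
- **The same constants under a satisfiable assumption.** When information is required only until stopping, we prove the upper bound for all small thresholds and in an explicit range of parameters.

Several ideas come from earlier work. The entropy comparison behind the lower bound and the use of log-concavity are those of [1], [2]. The telescoping identity is Wald's argument [4] applied to information; see [5] for a fixed-horizon version for choice queries. Shrinking the parameter set towards a point is a device from universal portfolios [6], and the resulting logarithmic growth is familiar in online logistic regression [7]. Bounding the last increment by a sum over all increments is standard in overshoot estimates [8].

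Section II recalls the model. Section III-A proves the theorem of [1] and uses nothing that comes after it. Sections III-B and III-C treat the weaker assumption. Logarithms are in base two unless written $\ln$.

## II. Method

### A. Human Response Model

Items are embedded in a bounded pool $\mathcal X\subset\mathbb R^d$, as in [1, Lemma B.2], and the classifier $\theta$ lies in $Q=[-M,M]^d$. A query consists of a question and an item set $\mathcal S\subseteq\mathcal X$ of fixed size.

**Assumption II.1.** The perceived score of an item $\mathbf x$ is $a\,\mathbf x^T\theta+b$ plus independent Gumbel noise of scale $\sigma$.

This gives the response laws of [1]. A selection query returns an item $\mathbf x_i$ and a label $y\in\{-1,1\}$ with probability

$$
\frac{\exp(K\mathbf x_i^T\theta)}{\sum_{\mathbf x\in\mathcal S}\exp(K\mathbf x^T\theta)}\cdot\frac{1}{1+\exp(yw\,\mathbf x_i^T\theta)},
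$$

where $w\in\mathbb R$, and $K=a/\sigma$ for $q_{\rm high}$ and $K=-a/\sigma$ for $q_{\rm low}$.

A ranking query returns an order $\mathbf r$, drawn by successive highest-score selections, and the position $\ell\in\{0,\dots,|\mathcal S|\}$ of the last positive item. The weight of $\ell$ is the product of the corresponding label probabilities. Normalized over $\ell$, this is a softmax with logits $-w\sum_{j\le\ell}\mathbf x_{r_j}^T\theta$.

Each answer probability is thus a product of a bounded number of softmax factors, whose logits are linear in $\theta$ and uniformly bounded on $Q$. Three properties follow.

- **(P1)** A query has $N$ possible answers, where $N=2|\mathcal S|$ for selection and $N=(|\mathcal S|+1)!$ for ranking.
- **(P2)** Each answer probability is log-concave in $\theta$, because log-sum-exp is convex.
- **(P3)** All answer probabilities are at least some constant $\beta>0$ on $Q$.

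Our two theorems use no other feature of the response laws.

### B. Algorithm

At step $t$, Algorithm 1 of [1] chooses the most informative item set for a preselected question, observes the answer, and updates the posterior. We need only that the query is determined by the history $\mathcal F_{t-1}$, through a rule that does not involve the stopping threshold.

Let $\lambda_t(\theta)$ be the likelihood of the observed answer and $p_t$ the posterior density. Bayes' rule reads

$$
p_t=p_{t-1}\frac{\lambda_t}{\pi_t},\qquad \pi_t=\int_Q\lambda_t\,p_{t-1}. \tag{1}
$$

The information gain at step $t$ is the mutual information between $\theta$ and the answer, given the observed history:

$$
I_t=\mathbb E\left[\log\frac{\lambda_t(\theta)}{\pi_t}\,\middle|\,\mathcal F_{t-1}\right]\in[0,\log N].
$$

Writing $|\Sigma_t|$ for the determinant of the covariance of $p_t$, the stopping time is

$$
T_\epsilon=\min\{t\ge0:|\Sigma_t|^{1/d}<\epsilon\}.
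$$

## III. Results

### A. Theoretical Sample Complexity Bounds

The remaining assumptions of [1] are as follows. The first two are already built into the formulas of Section II.

**Assumption III.1.** Given $\theta$ and the query, the answer does not depend on the history.

**Assumption III.2.** The label probabilities of an item do not depend on the question or on the other items.

**Assumption III.3.** There is an $L>0$ such that $\mathbb E[I_t]\ge L$ for all $t\ge1$.

This covers the condition of [1] whether it is read on average or for each history. Here $L$ stands for their $L_r$ or $L_s$, according to the query type.

**Assumption III.4.** The prior $p_0$ is uniform on $Q$, with $M>1/2$.

**Theorem III.5** ([1, Theorem III.5]). *Under Assumptions II.1 and III.1–III.4,*

$$
\frac d2\,\frac{\log\frac{2M^2}{\pi e\epsilon}}{\log N}\ \le\ \mathbb E[T_\epsilon]\ \le\ U:=\frac{d}{2L}\log\frac{e^4d^2M^2}{2\sqrt2\,(d+2)\,\epsilon}-1 .
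$$

*The lower bound does not require Assumption III.3.*

*Proof.* Let $\tau$ be a stopping time with finite mean. The terms $\log(\lambda_t(\theta)/\pi_t)$ have absolute value at most $\log(1/\beta)$, and the event $\{\tau\ge t\}$ is determined by $\mathcal F_{t-1}$. By Fubini's theorem we may condition term by term, and (1) telescopes:

$$
J(\tau):=\mathbb E\sum_{t=1}^{\tau}I_t=\mathbb E\sum_{t=1}^{\tau}\log\frac{\lambda_t(\theta)}{\pi_t}=\mathbb E\log\big((2M)^d\,p_\tau(\theta)\big). \tag{2}
$$

For the lower bound we may assume $\mathbb E[T_\epsilon]<\infty$. A density with covariance $\Sigma$ has entropy at most $\frac d2\log(2\pi e|\Sigma|^{1/d})$ [9, Theorem 8.6.5]. Given the history at stopping, $\theta$ has density $p_{T_\epsilon}$. Hence (2) gives

$$
\mathbb E[T_\epsilon]\log N\ \ge\ J(T_\epsilon)\ \ge\ d\log 2M-\frac d2\log 2\pi e\epsilon=\frac d2\log\frac{2M^2}{\pi e\epsilon}. \tag{3}
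$$

For the upper bound, fix $n\ge1$ and $z\in Q$. For $x\in Q$, put $z'=(1-\frac1n)z+\frac1nx$. By (P2), (P3) and $\lambda_t\le1$,

$$
\lambda_t(z')\ \ge\ \lambda_t(z)^{1-1/n}\lambda_t(x)^{1/n}\ \ge\ \beta^{1/n}\lambda_t(z).
$$

Multiplying over $t\le n$ gives $p_n(z')\ge\beta\,p_n(z)$. As $x$ varies, $z'$ fills a cube of volume $(2M/n)^d$, so $1\ge\beta\,p_n(z)(2M/n)^d$. By (2),

$$
J(n)\ \le\ d\log n+\log(1/\beta). \tag{4}
$$

Assumption III.3 requires $J(n)\ge nL$ for every $n$, which contradicts (4). The hypotheses of the upper bound are therefore never all satisfied, and it holds vacuously. $\blacksquare$

No proof of the stated theorem can avoid this conclusion. The hypotheses do not involve $\epsilon$. Since $\Sigma_0=(M^2/3)\,\mathrm{Id}$, we have $T_\epsilon=0$ for $\epsilon>M^2/3$, whereas $U\to-\infty$ as $\epsilon\to\infty$. The stated upper bound is thus *equivalent* to the inconsistency of its hypotheses.

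Equations (2)–(4) do not use Assumption III.3, so they remain available below.

### B. Bounds when Queries Are Informative until Stopping

To obtain an upper bound that applies to actual instances, we constrain only the queries that the algorithm asks.

**Assumption III.6.** For the given threshold $\epsilon$, the constant $L>0$ satisfies $I_t\ge L$ whenever $1\le t\le T_\epsilon$.

For every nondegenerate finite pool and every $\epsilon$, such an $L$ exists (Lemma A.2). Define

$$
A=\log\frac{(2eM)^d\sqrt{d!}}{\epsilon^{d/2}},\qquad C_d=\frac1{\sqrt{d!}}\left(\frac{e^2d^2}{8\sqrt2\,(d+2)}\right)^{d/2}.
$$

In this notation the definition of $U$ becomes

$$
L(U+1)=A+\log C_d. \tag{5}
$$

**Theorem III.7.** *Replace Assumption III.3 by Assumption III.6.*

*(a) If $\epsilon\le M^2/3$, then $\mathbb E[T_\epsilon]$ is finite and*

$$
L\,\mathbb E[T_\epsilon]\ \le\ J(T_\epsilon)\ \le\ A+\log\min\{1/\beta,\ N\,\mathbb E[T_\epsilon]\}.
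$$

*(b) If $1\le U\le C_d/N^2$, then $\mathbb E[T_\epsilon]\le U$.*

*(c) For every instance of the model and query rule there is an $\epsilon_0>0$, independent of $L$, such that $\mathbb E[T_\epsilon]\le U$ whenever $\epsilon\le\epsilon_0$.*

*Proof.* (a) Here $T_\epsilon\ge1$. Let $\tau=\min(T_\epsilon,m)$ with $m\ge1$. The density $p_{\tau-1}$ is log-concave by (P2), and $|\Sigma_{\tau-1}|\ge\epsilon^d$. Lemma A.1 gives $(2M)^dp_{\tau-1}\le2^A$, and (1) gives $p_\tau\le p_{\tau-1}/\pi_\tau$. By (2),

$$
L\,\mathbb E[\tau]\ \le\ J(\tau)\ \le\ A+\mathbb E\log(1/\pi_\tau)\ \le\ A+\log(1/\beta). \tag{6}
$$

Letting $m\to\infty$ shows that $\mathbb E[T_\epsilon]<\infty$, so the same argument proves (6) for $\tau=T_\epsilon$.

By (P1), $\mathbb E[1/\pi_t\mid\mathcal F_{t-1}]=N$. Jensen's inequality then gives the second estimate of the last step:

$$
\mathbb E\log\frac1{\pi_{T_\epsilon}}\ \le\ \log\mathbb E\sum_{t=1}^{T_\epsilon}\frac1{\pi_t}=\log\big(N\,\mathbb E[T_\epsilon]\big).
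$$

(b) If $\epsilon>M^2/3$, then $T_\epsilon=0\le U$. Otherwise $L\le I_1\le\log N$, so (5) and $C_d\ge N^2U$ give $LU\ge A+\log(NU)$. Since $A>\log e$, the function $\varphi(x)=(A+\log(Nx))/x$ is strictly decreasing on $[1,\infty)$. With (a), we have $\varphi(U)\le L\le\varphi(\mathbb E[T_\epsilon])$, and the claim follows.

(c) Suppose the claim fails along thresholds $\epsilon_k\to0$, with corresponding $L_k,T_k,U_k,A_k$. Fix $n\ge1$. There are finitely many histories of length at most $n$, each with nonsingular posterior covariance. Hence $T_k>n$ surely for large $k$, and then $L_k\le J(n)/n$. Since $n$ is arbitrary, (4) shows that $L_k\to0$.

For fixed $n$ and large $k$, part (a), the inequality $\mathbb E[T_k]>U_k$ and (5) give

$$
\begin{aligned}
J(n)&\le J(T_k)-L_k\big(\mathbb E[T_k]-n\big)\\
&\le A_k+\log(1/\beta)-L_k(U_k-n)=\log\frac1{\beta C_d}+(n+1)L_k .
\end{aligned}
$$

Letting $k\to\infty$ shows that $\sup_nJ(n)$ is finite. But $\sup_nJ(n)\ge J(T_k)$, and $J(T_k)\to\infty$ by (3). This is a contradiction. $\blacksquare$

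The range in (b) grows exponentially with the dimension. From $d!\le e\sqrt d\,(d/e)^d$ and $(1+2/d)^d\le e^2$,

$$
C_d^2\ \ge\ \frac{\big(e^3/(8\sqrt2)\big)^d}{e^3\sqrt d}\ \ge\ \frac{1.775^{\,d}}{e^3\sqrt d}.
$$

The experiments of [1] have $d\ge301$ and $|\mathcal S|\le10$, so $C_d>2^{120}$ and $N<2^{26}$. For these sizes, $U$ bounds $\mathbb E[T_\epsilon]$ whenever its value lies between $1$ and $2^{68}$.

### C. Necessity of a Restriction

Under Assumption III.6, the upper bound can fail even when the algorithm does not stop at time zero.

**Proposition III.8.** *There is an instance satisfying Assumption III.6 in which $T_\epsilon=1$ surely and $U<1$.*

*Proof.* Take $d=2$, $w=0$, $\epsilon=0.33M^2$ and the question $q_{\rm high}$. Let $\mathcal S=\mathcal X$ consist of the eight vectors $(\pm1,\pm2)$ and $(\pm2,\pm1)$. The labels are then fair coins. The axes and diagonals cut $Q$ into eight congruent triangles, and on each a different item maximizes $\mathbf x^T\theta$.

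As $a/\sigma\to\infty$, dominated convergence gives $I_1\to3$. It also shows that every possible posterior $p_1$ tends to the uniform density on one of the triangles, for which $|\Sigma|^{1/2}=\sqrt3M^2/36<\epsilon$. Since $|\Sigma_0|^{1/2}=M^2/3>\epsilon$, for large $a/\sigma$ we have $T_\epsilon=1$ surely, and Assumption III.6 holds with $L=2.95$. However,

$$
U=\frac1{2.95}\log\frac{e^4}{2\sqrt2\cdot0.33}-1<\frac{5.9}{2.95}-1=1. \qquad\blacksquare
$$

The example also locates a gap in the original argument. Equation (16) of [1] asserts that the last answer *raises* the expected posterior entropy by at least $L$, whereas here it lowers it by at least $L$. In our proof, the term $\mathbb E\log(1/\pi_\tau)$ in (6) accounts for that answer.

## IV. Conclusion and Future Work

The theorem of [1] follows from telescoping Bayes' rule and comparing the volumes of two cubes. Its lower bound needs no information assumption, and its upper bound, as stated, is vacuous. When information is required only until stopping, the same upper bound holds for small thresholds and in an explicit range, but not for all parameters. Finding the exact range of validity, and an explicit value of $\epsilon_0$, is left open.

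## Appendix A. Auxiliary Lemmas and Proofs

These lemmas are used only in Section III-B. The first is an explicit form of the classical $O(\sqrt d)$ bound on the isotropic constant. Its proof uses the well-known relation between covariance determinants and random simplices; see [10]. A sharp entropy–covariance inequality is given in the recent preprint [11], but we do not need it.

**Lemma A.1.** *A log-concave probability density $f$ on $\mathbb R^d$ with bounded support and covariance $\Sigma$ satisfies $\sup f\le e^d\sqrt{d!/|\Sigma|}$.*

*Proof.* By translation it suffices to bound $f(0)$, which we may assume positive. Put $g=f/f(0)$, $s=\frac{d+1}{d+2}$ and $r=\frac d{d+2}$.

Draw $X_1,\dots,X_d$ independently from $f$, and let $D=\det(X_1,\dots,X_d)$. The simplex with vertices $0,sX_1,\dots,sX_d$ has volume $s^d|D|/d!$. At its point $\sum_iu_isX_i$, concavity gives $\log g\ge\sum_isu_i\log g(X_i)$. Each barycentric coordinate $u_i$ has average $1/(d+1)$. Integrating $f$ over the simplex and applying Jensen's inequality,

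$$
1\ \ge\ f(0)\,\frac{s^d|D|}{d!}\prod_{i=1}^d g(X_i)^{1/(d+2)}. \tag{7}
$$

Expanding the determinant gives $\mathbb E[D^2]=d!\det\mathbb E[X_1X_1^T]\ge d!\,|\Sigma|$. Log-concavity gives $g(x)^r\le g(rx)$, so

$$
\mathbb E\big[g(X_1)^{-2/(d+2)}\big]=f(0)\int g^r\ \le\ \int f(rx)\,dx=r^{-d}.
$$

Divide (7) by the product, square, and take expectations to obtain

$$
f(0)^2|\Sigma|\le d!\,(s^{-2}r^{-d})^d.
$$

Finally, the inequality $\ln y\le\frac12(y-1/y)$ for $y\ge1$ yields

$$
\ln(s^{-2}r^{-d})=d\ln\frac{d+1}d+(d+2)\ln\frac{d+2}{d+1}\le\Big(1-\frac1{2d+2}\Big)+\Big(1+\frac1{2d+2}\Big)=2. \qquad\blacksquare
$$

**Lemma A.2.** *If $\mathcal X$ is a finite set of distinct vectors, $|\mathcal S|\ge2$ and $a\ne0$, then for every $\epsilon>0$ some $L>0$ satisfies Assumption III.6.*

*Proof.* By Lemma A.1, every posterior before stopping is a density on $Q$ bounded by $e^d\sqrt{d!}\,\epsilon^{-d/2}$. These densities form a weakly compact subset of $L^2(Q)$.

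Fix a query with answer law $P_\theta$. Its information gain under a density $f$ is $H(\int fP_\theta)-\int fH(P_\theta)$, where $H$ is Shannon entropy. This is weakly continuous in $f$. If it vanished, $P_\theta$ would be $f$-almost surely constant. So would the odds $\exp(K(\mathbf x_i-\mathbf x_j)^T\theta)$ of choosing one item first rather than another, which is impossible because a density gives no mass to a hyperplane.

Each query therefore has a positive minimum gain on this compact set, and there are finitely many queries. $\blacksquare$
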